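\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Se}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\affdim}{aff\,dim}
\DeclareMathOperator{\Proj}{Proj}

\title{On the convex hull of a QCQP epigraph:\\ a short proof by generic perturbation}
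\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratically constrained quadratic program (QCQP) has a standard semidefinite program (SDP) relaxation. Wang and K{\i}l{\i}n\c{c}-Karzan proved that this relaxation describes the convex hull of the QCQP epigraph if the convex Lagrange multipliers form a polyhedron whose semidefinite faces satisfy a dimension inequality. We give a short, self-contained proof of their theorem. The inequality confines to finitely many hyperplanes the linear perturbations of the objective that put the QCQP in the ``hard case.'' For every other perturbation, the first-order conditions of a penalty function show that the relaxation is tight. Separation then gives the convex hull. The proof needs no SDP duality and no rounding procedure. It also yields the SDP tightness theorems and the nonpolyhedral theorems of the same paper.
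\end{abstract}

\section{Introduction}

This paper concerns the \emph{quadratically constrained quadratic program} (QCQP)
\begin{equation}\label{eq:qcqp}
\Opt := \inf_{x\in\R^N}\left\{q_0(x):\
\begin{array}{ll}
q_i(x)\le 0, & 1\le i\le m_I\\
q_i(x)=0, & m_I<i\le m
\end{array}\right\},
\end{equation}
where $m\ge1$ and $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ with $A_i$ symmetric. Its epigraph is
\[
\cD:=\{(x,t)\in\R^{N}\times\R:\ x\text{ is feasible in \eqref{eq:qcqp}},\ q_0(x)\le 2t\}.
\]
The standard (Shor) semidefinite program (SDP) relaxation replaces $xx^\top$ by a matrix variable $X\succeq xx^\top$. We write $\Opt_\SDP$ for its value and $\cD_\SDP$ for the projection of its epigraph onto the variables $(x,t)$.

The main theorem of Wang and K{\i}l{\i}n\c{c}-Karzan \cite[Theorem 1]{WK}, restated below as Theorem~\ref{thm:main}, gives a condition on the Lagrange multipliers under which $\conv(\cD)=\cD_\SDP$ and $\Opt=\Opt_\SDP$. Its applications include the generalized trust region subproblem and problems with up to $N$ ball, reverse ball and linear constraints. Our purpose is to prove this theorem, with its original hypotheses, by a simpler argument.

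\subsection{Related work}

\subsubsection{Convex hull results}

The earlier proofs that we know of work by \emph{rounding}: they find a segment in $\cD_\SDP$ through each point of $\cD_\SDP\setminus\cD$. The original proof \cite[Lemmas 1, 3, 4, 7 and 8]{WK} first describes $\cD_\SDP$ through strong conic duality and a minimax theorem. It attaches a face of the multiplier set to each point and treats definite and semidefinite faces separately. It then uses a Minkowski--Weyl decomposition to move the point until its face grows, and inducts on the dimension of that face.

The same authors later streamlined and generalized this argument \cite{WKgeom,WK24}. The version in \cite[Section 3]{WK24} is the simplest we know. It keeps strong duality and replaces the induction by the representation of a closed convex set through its extreme points and directions \cite[Theorem 18.5]{Roc}. It computes the rounding directions from the minimal faces of a polar cone and their conjugate faces. That approach also gives necessary conditions, which we do not address.

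We work with the linear inequalities valid for $\cD$. By continuity it is enough to check a dense set of them, so we can discard the singular multipliers that the rounding arguments have to analyze. We never need a dual description of $\cD_\SDP$, nor to know in advance that it is closed. Passing from tightness for many objectives to a convex hull is a standard idea; compare the results of \cite{AKW} on rank-one generated cones.

\subsubsection{SDP tightness results}

It is classical that a multiplier with positive definite Hessian forces an SDP solution to have rank one. For the trust region subproblem, the obstruction to this is known as the \emph{hard case} \cite{MS}. Conditions that exclude singular multipliers, possibly after a small perturbation of the data, appear in \cite{Loc16,BY,Loc20} and \cite[Theorems 3 and 4]{WK}; see also \cite[Section 5.2]{WKgeom}. Our Lemma~\ref{lem:penalty} is a statement of this type. The closest precedent for our use of it is the remark of Locatelli \cite[Section 3.1]{Loc20} that, for a diagonal QCQP with one constraint, a perturbation always removes the singular case.

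Two further ideas are borrowed. Obtaining multipliers from a quadratic penalty is the device of McShane \cite{McS}. Bhojanapalli et al.\ \cite{BBJN}, following \cite{BVB}, bound the rank of stationary points of a penalized SDP for a generic cost matrix by counting dimensions. Our contribution is to observe that the hypothesis of \cite[Theorem 1]{WK} is such a count, for perturbations of the linear term alone, and that this suffices for the convex hull result.

\subsection{Overview and outline of paper}

\begin{enumerate}[(a)]
\item In Section~\ref{sec:framework}, we define the set $\cH$ of hard perturbations and prove that $\conv(\cD)=\cD_\SDP$ whenever $\cH$ has empty interior.
\item In Section~\ref{sec:hull}, we finish the proof of the main theorem by covering $\cH$ with finitely many hyperplanes. The only property of a polyhedron that we use is that it has finitely many faces.
\item In Sections~\ref{sec:tight} and~\ref{sec:nonpoly}, which the main theorem does not need, we deduce \cite[Theorems 3, 4, 7 and 8]{WK} from the same framework.
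\end{enumerate}

Besides calculus and linear algebra, the proof of the main theorem uses three textbook facts \cite{Roc}. A point in the convex hull of a subset of $\R^d$ is a convex combination of $d+1$ of its points (Carath\'eodory). A point outside a closed convex set can be strongly separated from it. A finite concave function on $\R^d$ is continuous.

\subsection{Notation}

We write $\Se^N_+$ for the cone of $N\times N$ positive semidefinite matrices, $\ip{A,Z}$ for the trace inner product, and $\affdim$ for the dimension of the affine hull. Faces are nonempty. For $\gamma\in\R^m$, put
\[
A(\gamma):=A_0+\sum_{i=1}^m\gamma_iA_i,\qquad
b(\gamma):=b_0+\sum_{i=1}^m\gamma_ib_i,\qquad
q(\gamma,x):=q_0(x)+\sum_{i=1}^m\gamma_iq_i(x).
\]
The set of convex Lagrange multipliers is
\[
\Gamma:=\{\gamma\in\R^m:\ A(\gamma)\succeq0,\ \gamma_i\ge0\text{ for }1\le i\le m_I\}.
\]
For $\cF\subseteq\Gamma$, we abbreviate $b(\cF):=\{b(\gamma):\gamma\in\cF\}$.

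\section{A general framework}\label{sec:framework}

We work under \cite[Assumption 1]{WK}.

\begin{assumption}\label{as:definite}
The problem \eqref{eq:qcqp} is feasible, and $A(\gamma^*)\succ0$ for some $\gamma^*\in\Gamma$.
\end{assumption}

\subsection{Rewriting the SDP}

Substitute $X=xx^\top+Z$ in the relaxation and put $g_i(x,Z):=q_i(x)+\ip{A_i,Z}$. Then $(x,t)\in\cD_\SDP$ if and only if some $Z\in\Se^N_+$ satisfies
\begin{equation}\label{eq:sdp}
g_0(x,Z)\le2t,\qquad g_i(x,Z)\le0\quad(1\le i\le m_I),\qquad g_i(x,Z)=0\quad(m_I<i\le m).
\end{equation}
The set $\cD_\SDP$ is convex, since the relaxation is convex in $(x,X,t)$. Taking $Z=0$ therefore gives $\conv(\cD)\subseteq\cD_\SDP$ and $\Opt_\SDP\le\Opt$.

The nonvertical linear inequalities valid for $\cD$ are recorded by the function
\[
\sigma(h):=\inf\{t+h^\top x:\ (x,t)\in\cD\},\qquad h\in\R^N.
\]
Thus $2\sigma(h)$ is the value of \eqref{eq:qcqp} with $b_0$ replaced by $b_0+h$. Under Assumption~\ref{as:definite}, the set $\cD$ is nonempty and its points satisfy $2t\ge q(\gamma^*,x)$, so $\sigma$ is finite. As an infimum of affine functions it is concave, and hence continuous.

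\subsection{Tightness outside the hard case}

\begin{definition}
A vector $h\in\R^N$ is \emph{hard} if
\begin{equation}\label{eq:hard}
A(\gamma)x+b(\gamma)+h=0
\end{equation}
for some $x\in\R^N$ and some $\gamma\in\Gamma$ with $A(\gamma)$ singular. Let $\cH$ be the set of hard vectors.
\end{definition}

\begin{lemma}\label{lem:penalty}
Suppose Assumption~\ref{as:definite} holds. If $h\notin\cH$ and $(\hat x,\hat t)\in\cD_\SDP$, then $\sigma(h)\le\hat t+h^\top\hat x$.
\end{lemma}

\begin{proof}
Let $r_i:=\max\{g_i,0\}$ for $1\le i\le m_I$ and $r_i:=g_i$ for $m_I<i\le m$. For $\rho\ge1$, consider the differentiable function
\[
P_\rho(x,Z):=g_0(x,Z)+2h^\top x+\frac\rho2\sum_{i=1}^m r_i(x,Z)^2 .
\]
Since $\gamma_i^*g_i\le\gamma_i^*r_i\le\frac12(\gamma_i^*)^2+\frac\rho2r_i^2$, we have
\[
P_\rho(x,Z)\ge q(\gamma^*,x)+2h^\top x+\ip{A(\gamma^*),Z}-\tfrac12\norm{\gamma^*}^2 .
\]
As $A(\gamma^*)\succ0$, the sublevel sets of $P_\rho$ in $\R^N\times\Se^N_+$ are compact. Let $(x,Z)$ be a minimizer on $\R^N\times\Se^N_+$, and set $\gamma_i:=\rho\,r_i(x,Z)$. At this point,
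\[
\nabla_xP_\rho=2\bigl(A(\gamma)x+b(\gamma)+h\bigr),\qquad \nabla_ZP_\rho=A(\gamma).
\]
The first gradient vanishes, so \eqref{eq:hard} holds. We may move $Z$ in any direction $vv^\top$ and in the direction $-Z$, so $A(\gamma)\succeq0$ and $\ip{A(\gamma),Z}\le0$. Also $\gamma_i\ge0$ for $i\le m_I$, and thus $\gamma\in\Gamma$. Because $h$ is not hard, $A(\gamma)\succ0$. This forces $Z=0$.

By \eqref{eq:sdp}, the minimum of $P_\rho$ is at most $U:=2\hat t+2h^\top\hat x$. The compact sets $\{x: P_\rho(x,0)\le U\}$ are therefore nonempty. They shrink as $\rho$ grows, so they have a common point $x$. Letting $\rho\to\infty$ shows that every $r_i(x,0)$ is zero. Hence $x$ is feasible in \eqref{eq:qcqp}, and $2\sigma(h)\le q_0(x)+2h^\top x\le U$.
\end{proof}

\subsection{From tightness to the convex hull}

The next lemma is a standard fact about epigraphs of functions with superlinear growth (see \cite[Section X.1.5]{HL}) and does not involve the relaxation. We include the usual proof.

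\begin{lemma}\label{lem:hull}
Suppose Assumption~\ref{as:definite} holds. If $\sigma(h)\le\hat t+h^\top\hat x$ for all $h\in\R^N$, then $(\hat x,\hat t)\in\conv(\cD)$.
\end{lemma}

\begin{proof}
Recall that $2t\ge q(\gamma^*,x)$ on $\cD$. After translating in $t$, we may therefore assume that $t\ge\mu\norm{x}^2$ on $\cD$ for some $\mu>0$. Note that $\cD$ is closed and is preserved by increasing $t$.

We first check that $\conv(\cD)$ is closed. By Carath\'eodory's theorem, a point $(x,t)$ of its closure is the limit, as $j\to\infty$, of convex combinations $\sum_{l=1}^{N+2}\lambda_{jl}(x_{jl},t_{jl})$ of points of $\cD$. For some constant $M$, we have $\mu\lambda_{jl}\norm{x_{jl}}^2\le\lambda_{jl}t_{jl}\le M$. So along a subsequence, $\lambda_{jl}\to\lambda_l$ for each $l$, and $(x_{jl},t_{jl})\to(x_l,t_l)\in\cD$ whenever $\lambda_l>0$. If $\lambda_l=0$, then $\norm{\lambda_{jl}x_{jl}}^2\le\lambda_{jl}M/\mu\to0$. Hence $x=\sum_{\lambda_l>0}\lambda_lx_l$ and $t\ge\sum_{\lambda_l>0}\lambda_lt_l$, which gives $(x,t)\in\conv(\cD)$.

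If $(\hat x,\hat t)\notin\conv(\cD)$, separation now gives $(h,\tau)$ with $\tau\hat t+h^\top\hat x<\inf_{\cD}(\tau t+h^\top x)$. Here $\tau\ge0$, because $t$ can be increased in $\cD$. Since $t\ge0$ on $\cD$, the strict inequality survives a small increase of $\tau$. We may thus take $\tau>0$ and scale to $\tau=1$, contradicting the hypothesis.
\end{proof}

\begin{proposition}\label{prop:framework}
Suppose Assumption~\ref{as:definite} holds. If $\cH$ has empty interior, then $\conv(\cD)=\cD_\SDP$ and $\Opt=\Opt_\SDP$.
\end{proposition}

\begin{proof}
Let $(\hat x,\hat t)\in\cD_\SDP$. By Lemma~\ref{lem:penalty}, $\sigma(h)\le\hat t+h^\top\hat x$ for a dense set of $h$, and so by continuity for all $h$. Lemma~\ref{lem:hull} gives $(\hat x,\hat t)\in\conv(\cD)$. This proves the first identity, and minimizing $2t$ over both sides gives the second.
\end{proof}

\section{Convex hull results}\label{sec:hull}

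We use the terminology of \cite{WK}.

\begin{definition}
A face $\cF$ of $\Gamma$ is \emph{semidefinite} if it contains no $\gamma$ with $A(\gamma)\succ0$. Its \emph{shared zero eigenspace} is $\cV(\cF):=\bigcap_{\gamma\in\cF}\ker A(\gamma)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{WK}}]\label{thm:main}
Suppose Assumption~\ref{as:definite} holds, $\Gamma$ is polyhedral, and each semidefinite face $\cF$ of $\Gamma$ satisfies
\[
\dim\cV(\cF)\ge\affdim b(\cF)+1 .
\]
Then $\conv(\cD)=\cD_\SDP$ and $\Opt=\Opt_\SDP$.
\end{theorem}

It remains only to locate the hard vectors. For a semidefinite face $\cF$, let
\[
\cW(\cF):=-b(\cF)+\cV(\cF)^\perp .
\]

\begin{lemma}\label{lem:cover}
Every hard vector lies in $\cW(\cF)$ for some semidefinite face $\cF$ of $\Gamma$.
\end{lemma}

\begin{proof}
Let $h=-b(\gamma)-A(\gamma)x$, where $\gamma\in\Gamma$ and $A(\gamma)u=0$ for some $u\ne0$. The affine function $\eta\mapsto u^\top A(\eta)u$ is nonnegative on $\Gamma$. Its zero set in $\Gamma$ is therefore a face $\cF$, which is semidefinite and contains $\gamma$. Since $\cV(\cF)\subseteq\ker A(\gamma)$, we have $A(\gamma)x\in\cV(\cF)^\perp$.
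\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each semidefinite face $\cF$,
\[
\affdim\cW(\cF)\le\affdim b(\cF)+N-\dim\cV(\cF)\le N-1 .
\]
A polyhedron has finitely many faces, so by Lemma~\ref{lem:cover} finitely many hyperplanes cover $\cH$. Thus $\cH$ has empty interior, and Proposition~\ref{prop:framework} applies.
\end{proof}

The version for QCQPs with symmetry follows by the argument of \cite[Lemmas 2 and 6]{WK}.

\begin{corollary}[{\cite[Theorem 2]{WK}}]
Suppose Assumption~\ref{as:definite} holds, $\Gamma$ is polyhedral, and $A_i=I_k\otimes\mathbb A_i$ for $0\le i\le m$. If $k\ge\affdim b(\cF)+1$ for each semidefinite face $\cF$, then $\conv(\cD)=\cD_\SDP$ and $\Opt=\Opt_\SDP$.
\end{corollary}

\begin{proof}
Take $\gamma$ in the relative interior of a semidefinite face $\cF$. If $A(\gamma)u=0$, then the affine function $\eta\mapsto u^\top A(\eta)u$, which is nonnegative on $\cF$, vanishes at $\gamma$ and hence on all of $\cF$. So $\cV(\cF)=\ker A(\gamma)$. As $A(\gamma)$ is singular and consists of $k$ equal diagonal blocks, this kernel has dimension at least $k$. Apply Theorem~\ref{thm:main}.
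\end{proof}

\begin{remark}
The proof explains the two sharpness examples of \cite[Section 4.3]{WK}. In the first, the dimension inequality fails by one and a single set $\cW(\cF)$ fills $\R^N$. In the second, $\Gamma$ is a disc and each $\cW(\cF)$ is a line, but these infinitely many lines sweep out the plane.
\end{remark}

\section{Exactness of the SDP relaxation}\label{sec:tight}

The tightness theorems of \cite{WK} are phrased through the condition $0\notin\Proj_{\cV(\cF)}(b(\cF)+h)$, which says exactly that $h\notin\cW(\cF)$. Let $\cW$ be the union of the sets $\cW(\cF)$ over all semidefinite faces. Part~(i) below is \cite[Theorem 4]{WK} without its polyhedrality assumption, and part~(ii) is \cite[Theorem 3]{WK}.

\begin{theorem}
Suppose Assumption~\ref{as:definite} holds.
\begin{enumerate}[(i)]
\item If some sequence $h_j\to0$ avoids $\cW$, then $\Opt=\Opt_\SDP$.
\item If $\Gamma$ is polyhedral and $0\notin\cW$, then moreover every minimizer $(\hat x,\hat t)$ of $2t$ over $\cD_\SDP$ lies in $\cD$.
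\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:cover}, no $h_j$ is hard. Lemma~\ref{lem:penalty} and the continuity of $\sigma$ give $\Opt=2\sigma(0)\le2\hat t$ for every $(\hat x,\hat t)\in\cD_\SDP$.

(ii) The set $\cW$ is a finite union of polyhedra and hence closed. So there is an $\epsilon>0$ such that no vector of norm less than $\epsilon$ is hard. Repeat the proof of Lemma~\ref{lem:penalty} with the function $h^\top x$ replaced by
\[
\ell(x):=\epsilon\Bigl(\sqrt{1+\norm{x-\hat x}^2}-1\Bigr).
\]
The sublevel sets remain compact because $\ell\ge0$. At a minimizer, \eqref{eq:hard} holds with $h=\nabla\ell(x)$. This vector has norm less than $\epsilon$, so again $Z=0$. We obtain a feasible $x$ with
\[
q_0(x)+2\ell(x)\le2\hat t+2\ell(\hat x)=\Opt_\SDP\le q_0(x).
\]
Hence $\ell(x)=0$, so $x=\hat x$ and $q_0(\hat x)=2\hat t$.
\end{proof}

\section{Removing the polyhedrality assumption}\label{sec:nonpoly}

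When $\Gamma$ has infinitely many faces, we can count dimensions with Sard's theorem \cite{Sard}: for a $C^\infty$ map $\Phi:\R^p\to\R^N$, the points at which the derivative is not surjective are mapped to a set of measure zero.

\begin{theorem}\label{thm:nonpoly}
Suppose Assumption~\ref{as:definite} holds, and $\dim\ker A(\gamma)\ge m$ whenever $\gamma\in\Gamma$ and $A(\gamma)$ is singular. Then $\conv(\cD)=\cD_\SDP$ and $\Opt=\Opt_\SDP$.
\end{theorem}

\begin{proof}
Put $\Phi(\gamma,x):=-A(\gamma)x-b(\gamma)$. Let $h$ be hard, with multiplier $\gamma$ in \eqref{eq:hard}, and let $V:=\ker A(\gamma)$. The solutions $x$ of $\Phi(\gamma,x)=h$ form a translate of $V$. Choose the one that minimizes the strongly convex function $q(\gamma^*,x)+2h^\top x$. By \eqref{eq:hard} and this choice,
\[
\sum_{i=1}^m(\gamma_i^*-\gamma_i)(A_ix+b_i)=A(\gamma^*)x+b(\gamma^*)+h\in V^\perp .
\]
The range of the derivative of $\Phi$ at $(\gamma,x)$ is spanned by $V^\perp$ and the $m$ vectors $A_ix+b_i$. Since $\gamma^*\ne\gamma$, the displayed relation bounds its dimension by $(N-m)+(m-1)<N$. By Sard's theorem $\cH$ has measure zero, and Proposition~\ref{prop:framework} applies.
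\end{proof}

\begin{remark}
The kernel condition holds if $A_i=I_k\otimes\mathbb A_i$ for all $i$ and $k\ge m$. Thus Theorem~\ref{thm:nonpoly} contains \cite[Theorem 7]{WK}, where $k\ge m+2$. Intersecting with the supporting hyperplane $2t=\Opt_\SDP$ gives \cite[Theorem 8]{WK}, where $k\ge m+1$. The threshold $k\ge m$ is already known: it is due to Beck \cite{Beck} for the optimal value and to Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WKgeom,WK24} for the convex hull.
\end{remark}

\end{document}
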